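\documentclass[11pt, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{assumptionC}{Assumption C}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Sharp sup norm estimation by binning]{A short proof of the sharp
  sup norm bound in regression with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Consider Gaussian regression with an unknown design density $\mu$ and
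  a regression function of H\"older smoothness $s > 0$. The main result
  of \citet{gaiffas05} is that the best error attainable at all points
  $x$ simultaneously is asymptotically
  \begin{equation*}
    P \big( \log n / (n \mu(x)) \big)^{s / (2s + 1)},
  \end{equation*}
  with $P$ the constant of Korostelev and Donoho. We give a short and
  self-contained proof of the upper bound and of the localised lower
  bound, for any positive continuous $\mu$. The responses are averaged
  over very small bins, and the resulting step function is convolved
  with a kernel. The design then enters the proof through one binomial
  deviation inequality. No local polynomial fit, estimation of
  derivatives or structure theory of optimal recovery is required. The
  estimator is also free of a design bias which affects the original
  one when $s > 1$.
\end{abstract}

\maketitle

\section{Introduction \& main results}
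\label{sec:intro}

\subsection{The model}

The data are $n$ independent pairs $(X_i, Y_i)$ with
\begin{equation*}
  Y_i = f(X_i) + \xi_i .
\end{equation*}
Each $X_i$ has density $\mu$ on $[0, 1]$, and the errors $\xi_i$ are
$\mathcal N(0, \sigma^2)$ and independent of the design. Both $f$ and
$\mu$ are unknown.

\begin{assumptionC}
  The density $\mu$ is continuous and positive on $[0, 1]$.
\end{assumptionC}

Fix $s, L, Q > 0$. Write $s = k + \alpha$ with $k$ an integer and
$0 < \alpha \leq 1$, and put $\gamma = 1 / (2s + 1)$. For a $k$ times
differentiable function $g$ on an interval $J$, let
\begin{equation*}
  [g]_J = \sup_{x \neq y \in J}
  \frac{|g^{(k)}(x) - g^{(k)}(y)|}{|x - y|^{\alpha}} .
\end{equation*}
The regression function ranges over
$\Sigma = \{ f : [f]_{[0,1]} \leq L, \ \norm{f}_\infty \leq Q \}$.

\subsection{Methodology}

As in \citet{gaiffas05}, the error at $x$ is measured in a unit which
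reflects the density of observations near $x$. For an estimator
$\wh f_n$ and an interval $I \subset [0, 1]$, set
\begin{equation*}
  r_{n, \mu}(x) = \Big( \frac{\log n}{n \mu(x)} \Big)^{s \gamma},
  \qquad
  \cE_I = \sup_{x \in I} \frac{|\wh f_n(x) - f(x)|}{r_{n, \mu}(x)},
  \qquad \cE = \cE_{[0, 1]} .
\end{equation*}
The risk is $\E_f\, w(\cE_I)$, where the loss
$w : [0, \infty) \to [0, \infty)$ is nondecreasing, continuous, and
satisfies $w(x) \leq A (1 + x^b)$ for some $A, b > 0$.

\subsection{Upper and lower bounds}

Let $\varphi$ attain the maximum in
\begin{equation}
  \label{eq:kappa}
  \kappa = \max \big\{ g(0) : [g]_{\R} \leq 1, \ \norm{g}_2 \leq 1
  \big\}
\end{equation}
(its existence is checked in appendix~\ref{sec:recovery}), and let
\begin{equation*}
  P = \sigma^{2s / (2s + 1)} L^{1 / (2s + 1)} \, \kappa \,
  \Big( \frac{2}{2s + 1} \Big)^{s / (2s + 1)} .
\end{equation*}
We prove theorems~1 and~2 of \citet{gaiffas05} in the following form.

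\begin{theorem}[Upper bound]
  \label{thm:upper}
  The estimator $\wh f_n$ of section~\ref{sec:estimator} depends only
  on the data and on $s, L, \sigma$. Under assumption~C it satisfies,
  for all $s, L, Q > 0$,
  \begin{equation*}
    \limsup_n \, \sup_{f \in \Sigma} \E_f\, w(\cE) \leq w(P) .
  \end{equation*}
\end{theorem}

\begin{theorem}[Lower bound]
  \label{thm:lower}
  Let $0 < \eps < 1$ and let $I_n \subset [0, 1]$ be intervals whose
  lengths satisfy $|I_n| \, n^{\eps \gamma} \to \infty$. Under
  assumption~C,
  \begin{equation*}
    \liminf_n \, \inf_{\wh f_n} \, \sup_{f \in \Sigma}
    \E_f\, w(\cE_{I_n}) \geq w \big( (1 - \eps) P \big),
  \end{equation*}
  the infimum being over all estimators. If the condition on $I_n$
  holds for every $\eps \in (0,1)$, the right hand side can be replaced
  by $w(P)$.
\end{theorem}

\subsection{Outline}

Section~\ref{sec:discussion} explains what is simplified and where the
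ingredients come from. The estimator is defined in
section~\ref{sec:estimator}, and the two theorems are proved in
sections~\ref{sec:upper} and~\ref{sec:lower}.
Appendix~\ref{sec:recovery} proves the deterministic facts that we use.

\section{Discussion}
\label{sec:discussion}

\subsection{Motivation}

The estimator of \citet{gaiffas05} is a Nadaraya--Watson ratio on a
grid, extended between grid points by local polynomial estimates of $k$
derivatives. Its analysis takes seven lemmas and ten families of design
events, which control random denominators, random bandwidths and
eigenvalues of Gram matrices. It also quotes the duality theory of
optimal recovery, and the theorem of \citet{leonov97} that $\varphi$ is
even and compactly supported. Three observations replace all of this.

First, whatever $s$ is, the functions of $\Sigma$ vary by much less
than $r_{n, \mu}$ over a bin which holds about $\log^4 n$ observations.
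Step functions on such bins are therefore accurate enough, both as a
summary of the data and as the final estimator.

Second, given the design, the standardised noise of the bin averages is
exactly a projection of white noise. Its variances are bounded by
Bessel's inequality for all kernels and bandwidths at once, so that a
design-dependent bandwidth costs nothing.

Third, there are fewer than $n$ bins, so perturbing the normalised
weights by $o(1)$ in $L^2$ changes the maximal noise by
$o(\sqrt{\log n})$ only. Hence the kernel needs no regularity, and the
one given by the Hahn--Banach theorem can be used as it is.

\subsection{Literature}

The exact constant in sup norm is due to \citet{korostelev93} for
equidistant design and $s \leq 1$. \citet{donoho94} obtained it in
white noise for all $s$, through the problem~\eqref{eq:kappa}. The
balance between bias and maximal noise, and the hypercube in the lower
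bound, come from these two papers. \citet{bertin04} treated random
design for $s \leq 1$, with a rate governed by $\min \mu$. From
\citet{gaiffas05} we keep the local bandwidth, the smaller bandwidth
$n^{-\gamma}$ near the endpoints, and the bumps of varying width in the
lower bound. That paper is the only treatment of the general statement
known to us. Our comments refer to its arXiv text, which we have not
compared with the journal version.

Convolving a kernel with a step function built from the data goes back
to \citet{gasser_muller79}, as do boundary kernels. Binning first, so
as to get the right variance under a random design without design bias,
is the \emph{binned convolution estimator} of \citet{kneip_engel96};
see also \citet{antoniadis97} for wavelets. Our estimator is of this
type. The duality argument in the appendix is the classical one of
optimal recovery \citep{micchelli_rivlin77}. Our contribution is to
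show that these devices yield the sharp sup norm bound in a few steps.

The comparison with white noise is in the spirit of
\citet{brown_low96}, \citet{brown02} and \citet{reiss08}. Their
equivalence theorems require $s > 1/2$, and we do not use them.

\subsection{About theorem~\ref{thm:upper}}

In \citet{gaiffas05} the upper bound is stated for the estimator
constructed there. Ours uses the same information, but it is a
different estimator. Some change is necessary when $s > 1$, because of
the well known design bias of Nadaraya--Watson ratios
\citep{chu_marron91, fan92}. The following example, which plays no role
in the proofs, shows this.

Let $s > 1$. The original kernel $K_s = \varphi / \int \varphi$ is
even, compactly supported and $C^1$. The function
$F(z) = \int |u|^z K_s(u) \, du$ is analytic for $z > -1$ and
$F(0) = 1$, so there is $0 < \nu < \min(1, s - 1)$ with
$F(1 + \nu) \neq 0$. Take $f(y) = Q y$ and the positive H\"older
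density
$\mu(y) = 1 + \frac12 \sgn(y - \frac12) |y - \frac12|^{\nu}$. Let $x$
be the point of the original grid nearest to $1/2$, let $\ell$ be the
original bandwidth at $x$, and put $K_i = K_s((X_i - x) / \ell)$.

The empirical distribution function of the design has uniform error
$O_{\Prob}(n^{-1/2})$. It follows that $\ell$ has exact order
$(\log n / n)^\gamma$ with probability tending to one, so that
$|x - \frac12| = o_{\Prob}(\ell)$. Integration by parts then gives
$(n \ell)^{-1} \sum_i K_i = 1 + o_{\Prob}(1)$ and
\begin{align*}
  \frac{1}{n \ell} \sum_i (X_i - x) K_i
  &= \ell \int u K_s(u) \mu(x + \ell u) \, du + O_{\Prob}(n^{-1/2}) \\
  &= \tfrac12 \ell^{1 + \nu} \big( F(1 + \nu) + o_{\Prob}(1) \big) .
\end{align*}
With probability tending to one, the original estimate at $x$ is thus
the untruncated ratio $\sum_i Y_i K_i / \sum_i K_i$, and its bias given
the design has order $\ell^{1 + \nu} \gg \ell^s$. Its noise is
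conditionally symmetric, so its risk for $w(x) = x$ tends to infinity.
(This term is lost at the end of the proof of lemma~2 there, when $f$
is replaced by its Taylor remainder.)

\subsection{About the assumptions}

Assumption~C is weaker than assumption~D of \citet{gaiffas05}, which
asks in addition that $\mu$ be H\"older. The continuity of $w$ is not
listed in the definition of a loss there, but it is invoked in the
proof of the upper bound. We use it only in the last line of each
proof. Without it, $w(P)$ is to be read as $w(P+)$ in
theorem~\ref{thm:upper} and as $w(P-)$ in theorem~\ref{thm:lower}. The
confidence band of that paper is a separate proposition, which we do
not treat.

\section{Construction of an estimator}
\label{sec:estimator}

\subsection{Main idea}

We average the responses over bins and then smooth. Put
\begin{equation*}
  m = \lceil n / \log^4 n \rceil, \quad T = \log n, \quad
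  t = n^{-\gamma}, \quad \tau = t \log^2 n, \quad
  \lambda = \sqrt{2 \gamma \log n},
\end{equation*}
with $n \geq 3$ so large that $\tau < 1/4$. Divide $[0, 1]$ into
intervals $J_1, \ldots, J_m$ of length $1/m$. Let $x_j$ be the centre
of $J_j$ and $N_j$ the number of design points in it. If some $N_j$ is
zero, set $\wh f_n = 0$. Otherwise, define two step functions by
\begin{equation*}
  \wh \mu(x) = \frac{m N_j}{n}, \qquad
  \wt f(x) = \frac{1}{N_j} \sum_{i : X_i \in J_j} Y_i,
  \qquad x \in J_j .
\end{equation*}
With the weight functions $g_j$ given below, the estimator is
\begin{equation}
  \label{eq:estimator}
  \wh f_n(x) = \int_0^1 g_j(y) \wt f(y) \, dy, \qquad x \in J_j .
\end{equation}

\subsection{The weights in the interior}

The kernel is provided by the next lemma, proved in
appendix~\ref{sec:recovery}. We write $C_s$ for constants which depend
only on $s$.

\begin{lemma}[kernel]
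  \label{lem:kernel}
  For each $T \geq 1$ there are $K \in L^2(\R)$, vanishing outside
  $[-T, T]$, and $B \geq 0$ such that
  $B + \norm{K}_2 \leq \kappa + C_s T^{-\alpha}$ and
  \begin{equation}
    \label{eq:bias}
    \Big| g(0) - \int K g \Big| \leq B \, [g]_{[-T, T]}
    \quad \text{whenever } [g]_{[-T, T]} < \infty .
  \end{equation}
  Any such kernels satisfy
  $\big\| K - \norm{K}_2 \, \varphi \big\|_2 \to 0$ as $T \to \infty$.
\end{lemma}

Fix such a pair $(K, B)$ for $T = \log n$. The ideal bandwidth $h(x)$
and its empirical version $H_j$ are defined by
\begin{equation}
  \label{eq:balance}
  L h(x)^s = \frac{\sigma \lambda}{\sqrt{n \mu(x) h(x)}}, \qquad
  L H_j^s = \frac{\sigma \lambda}{\sqrt{n \wh \mu(x_j) H_j}} .
\end{equation}
Thus $h(x) = (\sigma^2 \lambda^2 / (L^2 n \mu(x)))^{\gamma}$ has order
$t (\log n)^\gamma$, and
\begin{equation}
  \label{eq:Pr}
  \kappa L h(x)^s = P \, r_{n, \mu}(x) .
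\end{equation}
We call $j$ \emph{interior} if $\tau \leq x_j \leq 1 - \tau$, and in
this case we take
\begin{equation*}
  g_j(y) = H_j^{-1} K \big( (y - x_j) / H_j \big) .
\end{equation*}

\subsection{The weights near the boundary}

Let $G$ be the polynomial of degree at most $k$ on $[0, 1]$ such that
$\int_0^1 G q = q(0)$ for all polynomials $q$ of degree at most $k$,
and extend it by zero to $\R$. Then
\begin{equation}
  \label{eq:G}
  \Big| g(0) - \int G g \Big| \leq C_s [g]_{[0, 1]}, \qquad
  \norm{G(\cdot - a) - G}_2 \leq C_s |a|^{1/2} .
\end{equation}
The first inequality is Taylor's formula, and the second holds because
$G$ is Lipschitz apart from two jumps. We take
$g_j(y) = t^{-1} G((y - x_j) / t)$ if $x_j < \tau$, and
$g_j(y) = t^{-1} G((x_j - y) / t)$ if $x_j > 1 - \tau$.

\section{Proof of theorem~1}
\label{sec:upper}

Throughout, $n$ is large and $p \geq 1$ is fixed. The positive
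constants $c, C$ and the bounds implied by $o(\cdot)$ are
deterministic, and uniform in $f \in \Sigma$, in $j$ and in $x$. We
write $\rho_n = (\log n / n)^{s \gamma}$, which is the order of
$r_{n, \mu}(x)$, and
$\norm{Z}_{p|X} = \E(|Z|^p \mid X_1, \ldots, X_n)^{1/p}$.

\subsection{Preparatory results}

The only design event that we need is
\begin{equation*}
  \cA = \big\{ |N_j / \E N_j - 1| \leq 1 / \log n
  \ \text{ for all } j \big\} .
\end{equation*}

\begin{lemma}[design]
  \label{lem:design}
  We have $\Prob(\cA^c) \leq 2 n \exp(-c \log^2 n)$. On $\cA$, no bin
  is empty, $T H_j \leq \tau$, and uniformly over $x, y \in [0,1]$
  within distance $\tau$ of $x_j$,
  \begin{equation*}
    \wh \mu(y) / \mu(x) = 1 + o(1), \qquad H_j / h(x) = 1 + o(1) .
  \end{equation*}
\end{lemma}

\begin{proof}
  The count $N_j$ is binomial with mean
  $n \int_{J_j} \mu \geq c \log^4 n$. Chernoff's inequality
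  $\Prob(|N_j / \E N_j - 1| > \delta) \leq 2 \exp(-\delta^2 \E N_j / 3)$
  with $\delta = 1 / \log n$ gives the first claim. The two ratios tend
  to one since $\mu$ is uniformly continuous and bounded below.
  Finally, $T H_j \leq C t (\log n)^{1 + \gamma} \leq \tau$.
\end{proof}

Suppose that no bin is empty. Let $\zeta$ be the step function whose
value on $J_j$ is the average of the $\xi_i$ with $X_i \in J_j$. For
$u \in L^2(\R)$, put
\begin{equation*}
  W(u) = \frac{1}{\sigma} \int_0^1 u \sqrt{n \wh \mu} \; \zeta .
\end{equation*}

\begin{lemma}[noise]
  \label{lem:noise}
  Let $(u_j)$ be a family of at most $n$ functions, each within $L^2$
  distance $\eta$ of a set of at most $M$ functions of $L^2$ norm at
  most $v$. All these functions may depend on the design. Then
  \begin{equation*}
    \big\| \max_j |W(u_j)| \big\|_{p|X}
    \leq v \big( \sqrt{2 \log M} + C \big)
    + \eta \big( \sqrt{2 \log n} + C \big) .
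  \end{equation*}
\end{lemma}

\begin{proof}
  Given the design, $W(u) = \sum_j e_j \sqrt{m} \int_{J_j} u$ with
  independent standard normal $e_j$. So $W$ is linear, and $W(u)$ is
  centred Gaussian with variance at most $\norm{u}_2^2$ by Bessel's
  inequality. If $Z_1, \ldots, Z_M$ are centred Gaussian with variances
  at most one, the union bound gives
  $\Prob(\max_l |Z_l| > \sqrt{2 \log M} + y) \leq 2 e^{-y^2 / 2}$ for
  $y \geq 0$, so $\max_l |Z_l|$ has $L^p$ norm at most
  $\sqrt{2 \log M} + C$. Apply this once to the approximating functions
  and once to the differences.
\end{proof}

\subsection{Proof of the main result}

Theorem~\ref{thm:upper} reduces to the case of power losses.

\begin{proposition}
  \label{prop:moments}
  For every $p \geq 1$, the estimator~\eqref{eq:estimator} satisfies
  \begin{equation*}
    \limsup_n \, \sup_{f \in \Sigma} \E_f\, \cE^p \leq P^p .
  \end{equation*}
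\end{proposition}

\begin{proof}
  In steps 1 to 3 we fix a design in $\cA$.

  \medskip
  \noindent \emph{Step 1: binning is negligible.}
  On each bin, $f$ oscillates by at most $C m^{-\min(s, 1)}$. This is
  the definition of $\Sigma$ if $s \leq 1$, and follows from
  $\norm{f'}_\infty \leq C_s (L + Q)$ if $s > 1$ (see
  \eqref{eq:derivatives}). The same bound therefore holds for
  $\norm{\wt f - \zeta - f}_\infty$. Since
  $\norm{g_j}_1 \leq C \sqrt{T}$ and $s \gamma < \min(s, 1)$, we get for
  $x \in J_j$
  \begin{equation}
    \label{eq:split}
    |\wh f_n(x) - f(x)| \leq D_j + o(\rho_n), \qquad
    D_j = \Big| \int g_j f - f(x_j) \Big| + \Big| \int g_j \zeta \Big| .
  \end{equation}
  Here every $g_j$ is supported in $[0, 1]$, because $T H_j \leq \tau$
  and $t \leq \tau < 1/4$.

  \medskip
  \noindent \emph{Step 2: interior bins.}
  Write $g_{x, h} = h^{-1/2} g((\cdot - x) / h)$, so that
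  $g \mapsto g_{x, h}$ is an isometry of $L^2(\R)$. Applying
  \eqref{eq:bias} to $f(x_j + H_j \, \cdot)$ and using
  \eqref{eq:balance}, we have
  \begin{equation}
    \label{eq:interior}
    D_j \leq L H_j^s \big( B + \lambda^{-1} |W(u_j)| \big), \qquad
    u_j = \big( \wh \mu(x_j) / \wh \mu \big)^{1/2} K_{x_j, H_j} .
  \end{equation}
  Let $z_j$ be a multiple of $t$ nearest to $x_j$. With errors measured
  in $L^2(\R)$,
  \begin{equation*}
    u_j = K_{x_j, H_j} + o(1)
    = \norm{K}_2 \, \varphi_{x_j, H_j} + o(1)
    = \norm{K}_2 \, \varphi_{z_j, h(z_j)} + o(1) .
  \end{equation*}
  The first equality comes from lemma~\ref{lem:design} and
  $\norm{K}_2 \leq C$, and the second from lemma~\ref{lem:kernel}. The
  third holds because $(x_j - z_j) / h(z_j) = o(1)$ and
  $H_j / h(z_j) = 1 + o(1)$, while $(x, h) \mapsto \varphi_{x, h}$ is
  continuous in $L^2$ at $(0, 1)$.

  The points $z_j$ lie in $(0, 1)$, so they take at most
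  $M = n^{\gamma}$ values, and $\sqrt{2 \log M} = \lambda$.
  Lemma~\ref{lem:noise} with $v = \norm{K}_2$ and $\eta = o(1)$ gives
  \begin{equation*}
    \Big\| B + \lambda^{-1} \max_{j \text{ interior}} |W(u_j)|
    \Big\|_{p|X} \leq B + \norm{K}_2 + o(1) \leq \kappa + o(1) .
  \end{equation*}
  By \eqref{eq:Pr} and lemma~\ref{lem:design}, we have
  $\kappa L H_j^s = (1 + o(1)) P \, r_{n, \mu}(x)$ for $x \in J_j$.
  Hence \eqref{eq:interior} yields
  \begin{equation}
    \label{eq:interior_bound}
    \Big\| \max_{j \text{ interior}} \, \sup_{x \in J_j}
    D_j / r_{n, \mu}(x) \Big\|_{p|X} \leq P + o(1) .
  \end{equation}

  \medskip
  \noindent \emph{Step 3: boundary bins.}
  For the other indices, \eqref{eq:G} gives
  $D_j \leq C t^s + |W(u_j)|$, where now
  $u_j = \sigma g_j / \sqrt{n \wh \mu}$ on $[0, 1]$ and $u_j = 0$
  elsewhere. In the definition of $g_j$, round $x_j$ to a nearest
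  multiple of $t / \log n$. This leaves at most $C \log^3 n$ functions,
  of norm at most $C (n t)^{-1/2} = C t^s$. By \eqref{eq:G}, it moves
  each $u_j$ by at most $C t^s / \sqrt{\log n}$. So
  lemma~\ref{lem:noise} gives
  \begin{equation}
    \label{eq:boundary_bound}
    \Big\| \max_{j \text{ not interior}} D_j \Big\|_{p|X}
    \leq C t^s \sqrt{\log \log n} = o(\rho_n),
  \end{equation}
  since $\rho_n = t^s (\log n)^{s \gamma}$.

  \medskip
  \noindent \emph{Step 4: conclusion.}
  By \eqref{eq:split}, \eqref{eq:interior_bound} and
  \eqref{eq:boundary_bound}, $\norm{\cE}_{p|X} \leq P + o(1)$ on $\cA$.
  For any design,
  $\norm{\wh f_n}_\infty \leq C \sqrt{T} \max_i |Y_i|$, and so
  $\cE \leq C n (1 + \max_i |\xi_i|)$. As the errors are independent of
  the design,
  $\E_f (\cE^p \mathbf{1}_{\cA^c}) \leq C n^{p + 1} \Prob(\cA^c)$, which
  tends to zero by lemma~\ref{lem:design}.
\end{proof}

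\begin{proof}[Proof of theorem~\ref{thm:upper}]
  Let $a > P$ and $p \geq \max(1, b)$. For all $x \geq 0$,
  \begin{equation*}
    w(x) \leq w(a) + A (1 + a^b) (x / a)^p .
  \end{equation*}
  By proposition~\ref{prop:moments}, the upper limit of the maximal
  risk is at most $w(a) + A (1 + a^b) (P / a)^p$. Let $p \to \infty$,
  and then $a \downarrow P$.
\end{proof}

\section{Proof of theorem~2}
\label{sec:lower}

This is the hypercube argument of \citet{korostelev93} and
\citet{donoho94}, with the local widths of \citet{gaiffas05}. We
truncate $\varphi$ instead of using its compact support, and we reuse
the event $\cA$.

\subsection{Preparatory results}

Let $\psi = (1 - \eps) \varphi \chi_R$, where $\chi_R$ is the cut-off
function of lemma~\ref{lem:cutoff} below. By that lemma we can fix $R$
so that $[\psi]_{\R} \leq 1$. Moreover $\psi$ is supported in
$(-R, R)$, $\norm{\psi}_2 \leq 1 - \eps$ and
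$\psi(0) = (1 - \eps) \kappa$.

Put $\bar h = \max_x h(x)$, and fix $d > 2R$ with
$(d - 2R)^\alpha \geq 2 \norm{\psi^{(k)}}_\infty$. Choose points
$z_1, \ldots, z_M$ in $I_n$ with spacing $d \bar h$, where
\begin{equation*}
  M = \lfloor |I_n| / (d \bar h) \rfloor
  \geq n^{\gamma (1 - \eps) - o(1)} .
\end{equation*}
For $\theta \in \{-1, 1\}^M$, define on $[0, 1]$
\begin{equation*}
  f_\theta = \sum_{l = 1}^M \theta_l f_l, \qquad
  f_l(x) = L h(z_l)^s \, \psi \big( (x - z_l) / h(z_l) \big) .
\end{equation*}

\begin{lemma}
  \label{lem:cube}
  For large $n$, every $f_\theta$ belongs to $\Sigma$. On $\cA$,
  uniformly in $l$,
  \begin{equation*}
    a_l^2 := \sigma^{-2} \sum_{i = 1}^n f_l(X_i)^2
    \leq (1 + o(1)) (1 - \eps)^2 \lambda^2 .
  \end{equation*}
\end{lemma}

\begin{proof}
  The $f_l$ have disjoint supports, so
  $\norm{f_\theta}_\infty \leq C \bar h^s \leq Q$. If $x$ and $y$ lie in
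  the supports of two different bumps, then
  $|x - y| \geq (d - 2R) \bar h$ and
  \begin{equation*}
    |f_\theta^{(k)}(x) - f_\theta^{(k)}(y)|
    \leq 2 L \bar h^{\alpha} \norm{\psi^{(k)}}_\infty
    \leq L |x - y|^\alpha .
  \end{equation*}
  Otherwise at most one bump contributes to this difference, and
  $[f_l]_{[0,1]} \leq L$ gives the same conclusion. Next, by
  lemma~\ref{lem:design},
  \begin{align*}
    \sum_i f_l(X_i)^2
    &\leq (1 + o(1)) \, n \mu(z_l) \, \frac{1}{m} \sum_j \sup_{J_j} f_l^2
    \\
    &\leq (1 + o(1)) \, n \mu(z_l) L^2 h(z_l)^{2s + 1} \norm{\psi}_2^2 .
  \end{align*}
  Indeed, after rescaling, the sum over $j$ is at most an upper Riemann
  sum of $\psi^2$ with mesh $1 / (m h(z_l)) = o(1)$. We conclude
  by~\eqref{eq:balance}.
\end{proof}

\subsection{Proof of theorem~\ref{thm:lower}}

Let $\wh f_n$ be any estimator. By \eqref{eq:Pr},
$f_\theta(z_l) = \theta_l (1 - \eps) P \, r_{n, \mu}(z_l)$. So when
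$f = f_\theta$, the event $\cE_{I_n} < (1 - \eps) P$ forces
$\wh \theta = \theta$, where $\wh \theta_l = \sgn \wh f_n(z_l)$.

Fix a design in $\cA$, and let $p_\theta$ be the conditional density of
$(Y_1, \ldots, Y_n)$ under $f_\theta$. Different signs $\theta_l$ act
on disjoint blocks of observations, and the two possible mean vectors
of block $l$ are at distance $2 \sigma a_l$. Hence
$\max_\theta p_\theta$ factorises over the blocks. With $\Phi$ the
standard normal distribution function,
\begin{equation*}
  2^{-M} \sum_\theta
  \Prob_{f_\theta}(\wh \theta = \theta \mid X_1, \ldots, X_n)
  \leq 2^{-M} \int \max_\theta p_\theta
  = \prod_{l = 1}^M \big( 1 - \Phi(-a_l) \big) .
\end{equation*}
Since $\log \Phi(-a) \sim -a^2 / 2$ as $a \to \infty$,
lemma~\ref{lem:cube} gives
$\Phi(-a_l) \geq n^{-\gamma (1 - \eps)^2 - o(1)}$. The product is thus
at most $\exp(-n^{\gamma \eps (1 - \eps) - o(1)})$, which tends to
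zero. As $\Prob(\cA) \to 1$, we obtain, uniformly over estimators,
\begin{equation*}
  \max_\theta \Prob_{f_\theta} \big( \cE_{I_n} \geq (1 - \eps) P \big)
  \geq 1 - o(1) .
\end{equation*}
The first assertion follows because $w$ is nonnegative and
nondecreasing, and the second by letting $\eps \downarrow 0$. \qed

\appendix

\section{Facts on optimal recovery}
\label{sec:recovery}

\subsection{Explicit values}

For $s \leq 1$ one has $\varphi(u) = (\kappa - |u|^s)_+$ with
$\norm{\varphi}_2 = 1$. Once $T \geq \kappa^{1/s}$, one can take
Korostelev's kernel $K = \varphi / \int \varphi$ in
lemma~\ref{lem:kernel}, with
$B = \int K(u) |u|^s du = \int K (\kappa - \varphi)
= \kappa - \norm{K}_2$.
The argument below covers every $s > 0$ and needs no formula for
$\varphi$.

\subsection{Optimal recovery}

If $J$ is a closed interval of length at least one, then
\begin{equation}
  \label{eq:derivatives}
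  \sup_J |g^{(l)}| \leq C_s \big( [g]_J + \norm{g}_{L^2(J)} \big),
  \qquad 0 \leq l \leq k .
\end{equation}
It suffices to check this when $|J| = 1$. If $q$ is the Taylor
polynomial of $g$ of degree $k$ at an endpoint, successive integrations
give $|(g - q)^{(l)}| \leq [g]_J$ for $l \leq k$. In particular
$\norm{q}_{L^2(J)} \leq [g]_J + \norm{g}_{L^2(J)}$, and
\eqref{eq:derivatives} follows from the equivalence of norms on
polynomials of degree at most $k$. By \eqref{eq:derivatives}, the
Arzel\`a--Ascoli theorem and Fatou's lemma, the maximum in
\eqref{eq:kappa} is finite and attained.

\begin{lemma}[cut-off]
  \label{lem:cutoff}
  Fix a smooth $\chi : \R \to [0, 1]$ with support in $(-1, 1)$ and
  $\chi(0) = 1$, and let $\chi_T = \chi(\cdot / T)$. If $T \geq 1$,
  $[g]_{[-T, T]} \leq 1$ and $\norm{g}_{L^2[-T, T]} \leq 1$, then
  $g \chi_T$, extended by zero, satisfies
  $[g \chi_T]_{\R} \leq 1 + C_s T^{-\alpha}$.
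\end{lemma}

\begin{proof}
  As $g \chi_T$ vanishes near $\pm T$, we may work on $[-T, T]$. Let
  $|\cdot|_\alpha$ denote the $\alpha$-H\"older constant there. By
  \eqref{eq:derivatives}, $\norm{g^{(l)}}_\infty$ and
  $|g^{(l)}|_\alpha$ are at most $C_s$ for $l \leq k$ (when $l < k$,
  $g^{(l)}$ is bounded and Lipschitz). Also
  $\norm{\chi_T^{(l)}}_\infty \leq C_s T^{-l}$ and
  $|\chi_T^{(l)}|_\alpha \leq C_s T^{-l - \alpha}$. Expand
  $(g \chi_T)^{(k)}$ by Leibniz's rule and use
  $|u v|_\alpha \leq |u|_\alpha \norm{v}_\infty
  + \norm{u}_\infty |v|_\alpha$.
  Every term is at most $C_s T^{-\alpha}$, except
  $|g^{(k)}|_\alpha \norm{\chi_T}_\infty$, which is at most one.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:kernel}]
  Let $\mathcal H$ be the space of functions on $[-T, T]$ with
  $[g] := [g]_{[-T, T]} < \infty$, and put
  $\kappa_T = \kappa (1 + C_s T^{-\alpha})$ with the constant of
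  lemma~\ref{lem:cutoff}. For $g$ as in that lemma, the functions
  $\pm (\kappa / \kappa_T) g \chi_T$ satisfy the constraints in
  \eqref{eq:kappa}. By homogeneity,
  \begin{equation*}
    |g(0)| \leq \kappa_T \max \big( [g], \norm{g}_2 \big),
    \qquad g \in \mathcal H .
  \end{equation*}
  By the Hahn--Banach theorem, the linear form $(g, g) \mapsto g(0)$
  extends from the diagonal to $\mathcal H \times L^2[-T, T]$, and
  remains bounded by the seminorm $\kappa_T \max([g], \norm{u}_2)$. The
  extension can be written $(g, u) \mapsto \Lambda(g) + \int K u$ with
  $K \in L^2[-T, T]$. Maximising over $\norm{u}_2 \leq 1$ gives
  $|\Lambda(g)| + \norm{K}_2 \leq \kappa_T$ whenever $[g] \leq 1$. Since
  $\Lambda(g) = g(0) - \int K g$, this is \eqref{eq:bias} with
  $B = \kappa_T - \norm{K}_2$.

  For the last assertion, take $g = \varphi$ in \eqref{eq:bias}. It
  gives $\kappa \leq B + \int K \varphi$, whence
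  $\norm{K}_2 - \int K \varphi \leq C_s T^{-\alpha}$. As
  $\norm{\varphi}_2 \leq 1$,
  \begin{equation*}
    \big\| K - \norm{K}_2 \, \varphi \big\|_2^2
    \leq 2 \norm{K}_2 \Big( \norm{K}_2 - \int K \varphi \Big)
    \leq C_s T^{-\alpha} . \qedhere
  \end{equation*}
\end{proof}

\end{document}
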